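# Tempering a Diffusion Model down to Zero Noise: Feynman–Kac Weights and Rectifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Do the importance weights of a tempered diffusion sampler last until the noise is gone? For exponents with sum $B$, Kim, Ahn and Chertkov selected the score scaling $\lambda=1/B$ because it bounds the log-weight rate at each positive noise level. Their bound is not integrable at zero noise. We show that geometry decides the fate of the accumulated weight.

Take one expert with arbitrary compactly supported data, $B\neq1$, and any positive Langevin strength. If the support has Hausdorff dimension below the ambient one, every positive $\lambda\ne1/B$ drives the mean-one weights to zero. At $\lambda=1/B$, the weights can converge in $L^1$ only if the target is rectifiable, meaning that it has densities on countably many Lipschitz surfaces of integer dimensions. For $B>1$ and any number of experts comparable to a common measure of one dimension, rectifiability is necessary and sufficient. A comparison inequality shows that these alternatives do not depend on the positive Langevin strength. On the Cantor measure, the noiseless sampler has uniformly integrable weights, while any Langevin noise makes them collapse.

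## 1 Introduction

**The problem setting.** Let $\mu^{(1)},\dots,\mu^{(K)}$ be compactly supported probability measures on $\mathbb R^d$. Write $\gamma_v$ for the density of $\mathcal N(0,vI)$, and $\nu_v=\nu*\gamma_v$ for any measure $\nu$. For exponents with $B=\sum_k\beta_k>0$, the product of intermediate experts is

$$\pi_v=\rho_v/Z_v,\qquad \rho_v=\prod_k(\mu^{(k)}_v)^{\beta_k},\qquad Z_v=\int\rho_v .$$

Let $v$ decrease from $1$ to $0$, with clock $u=1-v$. In schedule-free coordinates, the weighted diffusions of Kim, Ahn and Chertkov [1] are

$$
\begin{aligned}
dY&=\tfrac{\lambda+\zeta^2}{2}\nabla\log\pi_v(Y)\,du+\zeta\,dW_u, &Y_1&\sim\pi_1,\\
d\log w&=\big(h_v(Y)-\textstyle\int h_v\pi_v\big)\,du,&w_1&=1,
\end{aligned}\tag{1}
$$

where $h_v=-\partial_v\log\rho_v+\frac\lambda2\Delta\rho_v/\rho_v$. Here $\lambda>0$ is the score scaling and $\zeta\ge0$ is the Langevin strength. We index $Y$ and $w$ by $v$. Then $\mathbb E[w_v\phi(Y_v)]=\int\phi\,\pi_v$, and in particular $\mathbb Ew_v=1$.

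As $v\downarrow0$, we say that the weights **converge** if $w_v$ converges in $L^1$. They **collapse** if $w_v\to0$ in probability. Under collapse, events of vanishing probability carry all the weight, and every moment of order above one diverges. A **target** is a weak limit point of $\pi_v$.

**Overview of existing results.** For $\lambda=1/B$, the rate $h_v$ is bounded at each $v>0$ [1]. The bound on its oscillation is of order $v^{-2}$, and [1] leaves the limit $v\downarrow0$ open. The weights also become constant as $\zeta\to\infty$, provided a transport action is finite [1, 5]. Neither result identifies the data for which the weights reach zero noise.

**Overview of derivations.** We first compare different Langevin strengths, which reduces the question to $\zeta^2=\lambda$. For that choice, weighted paths run backwards are Brownian motions. Survival of the weights then requires a score defect to be square integrable along those paths. This makes two Burgers equations with different viscosities almost share a solution, and we show that this forces rectifiability.

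**Main results.** The first two results concern one expert, with no assumption on the data beyond compact support.

1. On lower-dimensional data, every $\lambda\neq1/B$ collapses (Theorem 5.1).
2. At $\lambda=1/B$, convergence forces a rectifiable target (Theorem 5.2).
3. For $B>1$ and experts comparable to a common measure of one dimension, we characterize both convergence and collapse (Theorem 5.3).
4. Langevin noise can turn uniformly integrable weights into collapsing ones (Corollary 5.4).

**Limitations.** We study exact scores in continuous time, without resampling. We start from the exact law $\pi_1$ in order to isolate the low-noise end.

## 2 Background

### 2.1 Weights as a change of path measure

Let $P$ be the law of $Y$, and let $\mathcal F_v$ be generated by $(Y_{v'})_{v'\ge v}$. For $\zeta>0$, the measure $w_vP$ on $\mathcal F_v$ is the law of a diffusion started from $\pi_v$ and run towards larger noise levels, with

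$$\text{drift }\tfrac{\zeta^2-\lambda}2\nabla\log\pi\quad\text{and noise coefficient }\zeta. \tag{2}$$

This is the path-ratio lemma of [1]; see also [4, 5]. Compact support makes the drifts smooth and globally Lipschitz away from $v=0$, so the lemma applies.

### 2.2 Rectifiable measures

A measure is **$m$-rectifiable** if it is absolutely continuous with respect to $\mathcal H^m$ and carried by countably many Lipschitz images of $\mathbb R^m$. For $m=0$ this means purely atomic. A measure is **rectifiable** if it is a sum of such measures over $m=0,\dots,d$.

A **flat** measure is a multiple of $\mathcal H^m$ on an affine $m$-plane. Write $\mathbb B(x,r)$ for a ball and set

$$\alpha(x,r)=\frac1{r\,\nu(\mathbb B(x,r))}\inf_{\sigma\text{ flat}}\ \sup\Big\{\int f\,d(\nu-\sigma):\operatorname{Lip}f\le1,\ \operatorname{supp}f\subset\mathbb B(x,r)\Big\}.$$

**Theorem 2.1 (Azzam–Tolsa–Toro [6, Theorem I]).** *Let $\nu$ be a Radon measure, let $m\in\{1,\dots,d\}$, and let $E$ be a Borel set of positive measure. Suppose that for every $x\in E$,*

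$$\int_0^1\alpha(x,r)^2\frac{dr}r<\infty,\qquad \limsup_{r\to0}\frac{\nu(\mathbb B(x,2r))}{\nu(\mathbb B(x,r))}<\infty .$$

*Then $\nu|_E$ is $m$-rectifiable.*

The doubling hypothesis cannot be dropped [6, Theorem II]. We will have to derive it from the sampler.

## 3 Preliminary lemmas

### 3.1 Comparing Langevin strengths

Fix $0<v<v'\le1$. Restart (1) from $\pi_{v'}$ with weight one, run it to $v$, and put $\mathcal A(\zeta)=\mathbb E\sqrt{w}\in(0,1]$.

**Proposition 3.1 (Langevin comparison).** *For all $\zeta,\tilde\zeta>0$,*

$$-\log\mathcal A(\tilde\zeta)\le\max\Big(\frac{\zeta^2}{\tilde\zeta^2},\frac{\tilde\zeta^2}{\zeta^2}\Big)\,\big(-\log\mathcal A(\zeta)\big).$$

*Proof.* Let $P$ and $Q=wP$ be the path laws on this interval, and let $f=\frac\lambda2\nabla\log\pi$. For every path law $R$, Jensen's inequality gives

$$-2\log\mathcal A(\zeta)\le \mathrm{KL}(R\|P)+\mathrm{KL}(R\|Q).\tag{3}$$

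Equality holds for $R=\sqrt w\,P/\mathcal A$. This law is a Feynman–Kac Doob transform of $P$. By interior parabolic regularity, it is a diffusion with noise $\zeta$, smooth drift, and smooth positive marginals $r$. Its second moments are bounded because $R\le(P+Q)/(2\mathcal A)$.

Write its drift as $f+a+\frac{\zeta^2}2\nabla\log r$, and put $b=\nabla\log(r/\pi)$. Its Fokker–Planck equation becomes

$$\partial_ur+\nabla\cdot(r(f+a))=0.\tag{4}$$

By time reversal under finite entropy [7], the reversed drift is $-f-a+\frac{\zeta^2}2\nabla\log r$. Apply Girsanov's theorem forwards against $P$, and backwards against $Q$ using (2). The right side of (3) equals

$$H+\frac1{\zeta^2}\iint r|a|^2+\frac{\zeta^2}4\iint r|b|^2,\tag{5}$$

where $H\ge0$ is the sum of $\mathrm{KL}(r\|\pi)$ at the two ends.

By (4), the same $r$ solves the Fokker–Planck equation with noise $\tilde\zeta$ and drift $f+a+\frac{\tilde\zeta^2}2\nabla\log r$. This drift is in $L^2(r)$. The superposition principle [8] states that a weakly continuous probability solution with integrable coefficients is the marginal flow of a weak solution of the SDE. Use that solution in (3) at strength $\tilde\zeta$. Its cost is (5) with $\tilde\zeta$ in place of $\zeta$, and comparing coefficients finishes the proof. ∎

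**Corollary 3.2.** *Convergence for one $\zeta>0$ implies convergence for all $\zeta>0$. The same holds for collapse.*

*Proof.* Since $\mathbb Ew_v=1$, collapse means that $\mathcal A\to0$ when $v'=1$ and $v\to0$. By the Markov property, $\mathbb E|w_v-w_{v'}|$ equals $\mathbb E|w-1|$ for the restarted sampler. This lies between $2(1-\mathcal A)$ and $2\sqrt{1-\mathcal A^2}$. So convergence means that $\mathcal A\to1$ as $v,v'\to0$. Proposition 3.1 preserves both properties. ∎

### 3.2 The Brownian choice $\zeta^2=\lambda$

For this choice the drift (2) vanishes. Given a compactly supported probability measure $\nu$, let $Q_\nu$ be the law of $(X+W_{\lambda v})_{0<v\le1}$ with $X\sim\nu$. Comparing with (2) gives

$$M_v:=\frac{dQ_\nu}{dP}\Big|_{\mathcal F_v}=w_v\frac{\nu_{\lambda v}(Y_v)}{\pi_v(Y_v)}.\tag{6}$$

Define the **defect** and its finite-energy set by

$$D(y,v)=\nabla\log\nu_v(y)-\nabla\log\pi_{v/\lambda}(y),\qquad E=\Big\{x:\int_0^1|D(x+W_v,v)|^2dv<\infty\text{ a.s.}\Big\}.\tag{7}$$

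**Lemma 3.3.** *The part of $Q_\nu$ that is absolutely continuous with respect to $P$ has mass $\nu(E)$. If $v_j\to0$ and $\pi_{v_j}\to\nu$, then*

$$\limsup_j\mathbb E[w_{v_j}\wedge c]\le\nu(E)\quad\text{for every }c>0.$$

*Proof.* The drifts of $Q_\nu$ and $P$ differ by $\lambda D(\cdot,\lambda v)$. Under $Q_\nu$, the process $\log(M_v/M_1)$ is a local martingale plus half its quadratic variation. It has a finite limit where that variation is finite, and tends to $+\infty$ elsewhere. Given $X=x$, finiteness has probability zero or one by Blumenthal's law. This proves the first claim.

Let $\chi$ be a weak $L^2(P)$ limit point of $w_{v_j}\wedge c$. For $G\in\mathcal F_v$, (2) gives $\mathbb E[\chi;G]\le\lim_j\mathbb E[w_{v_j};G]=Q_\nu(G)$. Hence $\chi P\le Q_\nu$, and $\mathbb E\chi\le\nu(E)$. ∎

## 4 Main results: Set-up

### 4.1 One expert

Let $K=1$ and write $\mu=\mu^{(1)}$. Some ball of radius $\sqrt v$ has $\mu$-mass at least $cv^{d/2}$, so $Z_v\ge c'v^{d/2}$. Away from $\operatorname{supp}\mu$, the density $\rho_v$ has Gaussian decay. Thus $(\pi_v)$ is tight and every target is carried by $\operatorname{supp}\mu$.

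For any $\zeta>0$, Corollary 3.2 and Lemma 3.3 give two implications.

- **(S1)** If the weights do not collapse, some target has $\nu(E)>0$.
- **(S2)** If the weights converge, there is a single target, and $\nu(E)=1$.

For uniqueness in (S2), take $\zeta^2=\lambda$. The weighted law $\pi_v*\gamma_{\lambda(1-v)}$ of $Y_1$ converges, and its limit determines $\nu$.

The next proposition is the geometric core of the paper. It assumes no relation between its two measures.

**Proposition 4.1.** *Let $\nu,\mu$ be compactly supported probability measures, and let $B,\lambda>0$ with $B\ne1$. Define $E$ as in (7), with*

$$D=\nabla\log\nu_v-B\nabla\log\mu_{v/\lambda}.\tag{8}$$

1. *If $\lambda\neq1/B$, then $\nu(\mathbb B(x,r))\le r^{d-o(1)}$ as $r\to0$, for every $x\in E$.*
2. *If $\lambda=1/B$, then $\nu|_E$ is rectifiable.*

Part 1 is proved in Appendix A, and part 2 in Appendices A–C.

### 4.2 Regularity condition

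Only Results 3 and 4 use the following condition.

**Regularity condition 4.2.** *There are a compactly supported probability measure $\mu$ and a real number $m\in[0,d]$ such that:*

- *$\mu(\mathbb B(x,r))\le Cr^m$ for all $x$ and $r$;*
- *$\liminf_{r\to0}r^{-m}\mu(\mathbb B(x,r))>0$ for $\mu$-a.e. $x$;*
- *$\mu^{(k)}=f_k\mu$ with $C^{-1}\le f_k\le C$.*

Examples of such $\mu$ include finite data sets, bounded measurable densities on compact Lipschitz manifolds, and the standard Cantor measures.

## 5 Main results: Weights at zero noise

### 5.1 Result 1: Lower-dimensional data and $\lambda\ne1/B$ $\implies$ collapse

**Theorem 5.1.** *Let $K=1$, $B\ne1$ and $\dim_H\operatorname{supp}\mu<d$. The weights collapse for every positive $\lambda\neq1/B$ and every $\zeta>0$.*

*Proof.* If a target had $\nu(E)>0$, Proposition 4.1(1) and the mass distribution principle would give $\dim_H\operatorname{supp}\nu=d$. Now apply (S1). ∎

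This includes the choice $\lambda=1$ of [3].

### 5.2 Result 2: Convergence $\implies$ rectifiable target

**Theorem 5.2.** *Let $K=1$, $B\neq1$, $\lambda=1/B$ and $\zeta>0$. Let $\mu$ be any compactly supported probability measure. If the weights converge, the target is unique and rectifiable. If they do not collapse, some target has a nonzero rectifiable part.*

*Proof.* Combine Proposition 4.1(2) with (S1) and (S2). ∎

### 5.3 Result 3: Convergence $\iff$ rectifiable data

**Theorem 5.3.** *Assume Condition 4.2. Let the exponents have any signs, with $B>1$, and take $\lambda=1/B$ and $\zeta>0$.*

1. *The weights converge if and only if $m$ is an integer and $\mu$ is $m$-rectifiable. In that case, writing $\mu=\vartheta\mathcal H^m$, the target is proportional to $\vartheta^B\prod_kf_k^{\beta_k}\,\mathcal H^m$.*
2. *The weights collapse if and only if $\mu$ has no nonzero rectifiable part.*

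The proof is in Appendix D. On rectifiable data, the sampler therefore reaches the product of the surface densities, without any smoothness assumption.

### 5.4 Result 4: Langevin noise can cause collapse

**Corollary 5.4.** *Let $K=1$, $B>1$ and $\lambda=1/B$. Suppose that the data $\mu$ satisfy Condition 4.2 and have no rectifiable part. The weights are uniformly integrable for $\zeta=0$, and collapse for every $\zeta>0$.*

*Proof.* Collapse follows from Theorem 5.3. For $\zeta=0$, we have $h_v=\frac{1-B}2\Delta\log\mu_v$ and $d\log\mu_v(Y_v)=-\frac12\Delta\log\mu_v\,du$. Hence

$$w_v=\frac{Z_1}{Z_v}\Big(\frac{\mu_v(Y_v)}{\mu_1(Y_1)}\Big)^{B-1}\le C\mu_1(Y_1)^{1-B},$$

by Step 1 of Appendix D. The right side has mean $C/Z_1$. ∎

This applies to the middle-thirds Cantor measure. It also applies to the four-corner Cantor measure of dimension one, so integer dimension alone does not prevent collapse.

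## 6 Related works and scope

**Weighted samplers.** The product trajectory comes from [2], its weighted realizations from [3, 4], and the choice $\lambda=1/B$ from [1]. The large-$\zeta$ results of [1, 5] assume finite action, whereas Proposition 3.1 needs no bound that is uniform in $v$. The symmetric action (5) is known from Schrödinger bridges [9]. Our use of it is to compare noise strengths.

**Low-noise behavior.** The inexactness of constant noise scaling is discussed in [16]. Goyal and Yadav [17] expand the mismatch between tempering and noising for smooth positive densities. Liao [18] studies terminal localization for empirical data under singular score errors. Our results concern accumulated weights and allow arbitrary singular data.

**Rectifiability.** Square-function criteria appear in [6, 12, 13, 14], and [15] relates rectifiability to smoothed distance functions and their diffusions. We use [6] as the final step. The work here is to obtain both of its hypotheses from the defect between two unrelated measures. Gaussian moments of blow-ups go back to Preiss [11]; see [19] for a recent heat-semigroup approach. Appendix C follows the standard compactness method for improving flatness. The graph estimate in Appendix D ends with the $L^2$ case of Dorronsoro's estimate [10].

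## 7 Discussion

### 7.1 Summary of contributions

The value $1/B$ was selected in [1] by an instantaneous worst-case criterion. For one expert with a bounded density on a compact lower-dimensional manifold, $B>1$ and $\zeta>0$, it is the only positive scaling whose weights avoid collapse. Even this scaling needs a rectifiable target, and no fixed positive Langevin strength removes that requirement. Corollary 5.4 gives a class of data on which the heuristic that more Langevin noise helps fails.

### 7.2 Limitations of theoretical results

For arbitrary data we prove necessity only, and only for one expert. The converse needs $B>1$ and Condition 4.2. We give no rate of collapse, and we do not bound the cost of SMC with resampling or early stopping.

## References

1. S. Kim, S. Ahn, M. Chertkov. Selecting stable sampling dynamics for compositional diffusion: a Feynman–Kac weight reduction. arXiv:2611.29764.
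2. Y. Du et al. Reduce, reuse, recycle. ICML, 2023.
3. M. Skreta et al. Feynman–Kac correctors in diffusion. ICML, 2025.
4. J. He et al. RNE: plug-and-play diffusion inference-time control and energy-based training. 2026.
5. W. Guo, M. Tao, Y. Chen. Complexity analysis of normalizing constant estimation. arXiv:2502.04575.
6. J. Azzam, X. Tolsa, T. Toro. Characterization of rectifiable measures in terms of α-numbers. arXiv:1808.07661.
7. H. Föllmer. Time reversal on Wiener space. Lecture Notes in Math. 1158, 1986.
8. D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. Electron. J. Probab. 21, 2016.
9. Y. Chen, T. Georgiou, M. Pavon. On the relation between optimal transport and Schrödinger bridges. J. Optim. Theory Appl. 169, 2016.
10. J. Dorronsoro. A characterization of potential spaces. Proc. Amer. Math. Soc. 95, 1985.
11. D. Preiss. Geometry of measures in $\mathbb R^n$. Ann. of Math. 125, 1987.
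12. S. Mayboroda, A. Volberg. Boundedness of the square function and rectifiability. arXiv:0906.2664.
13. X. Tolsa, T. Toro. Rectifiability via a square function and Preiss' theorem. arXiv:1402.2799.
14. M. Villa. A square function involving the center of mass and rectifiability. arXiv:1910.13747.
15. G. David, M. Engelstein, S. Mayboroda. Square functions, nontangential limits, and harmonic measure in codimension larger than 1. Duke Math. J. 170, 2021.
16. Y. Xu et al. Temporal score rescaling for temperature sampling in diffusion and flow models. arXiv:2510.01184.
17. K. Goyal, S. Yadav. Tempering does not commute with diffusion. arXiv:2611.41505.
18. Z. Liao. Terminal localization of empirical reverse diffusions under singular score errors. arXiv:2610.40374.
19. A. Pigati. Gaussian rigidity and width of measures. arXiv:2610.20385.

## Appendix A. Limiting posteriors are Gaussian

Appendices A–C work in the setting of Proposition 4.1. Let $\nu^{x,r}$ be the image of $\nu$ under $\xi\mapsto(\xi-x)/r$. The pair $(\nu^{x,r},\mu^{x,r})$ has defect $D^{x,r}(y,v)=rD(x+ry,r^2v)$. Let $\eta^{x,r}$ be the probability measure proportional to $e^{-|\xi|^2/2}\nu^{x,r}$, and put

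$$N(x,r)=\int|\xi|^2d\eta^{x,r}=r\,\partial_r\log\int e^{-|\xi-x|^2/2r^2}d\nu(\xi).\tag{9}$$

Call a compact set $E'\subset E\cap\operatorname{supp}\nu$ **uniform** if

$$\sup_{x\in E'}\mathbb E\Big[1\wedge\int_0^{r^2}|D(x+W_v,v)|^2dv\Big]\to0\quad\text{as }r\to0.$$

By Egorov's theorem, every positive-measure subset of $E$ contains a uniform set of positive measure. If $x_j\in E'$ and $r_j\to0$, Brownian scaling shows that $D^{x_j,r_j}\to0$ locally in measure on $\mathbb R^d\times(0,\infty)$. Gaussians below may be degenerate.

### A.1 Rigidity

**Lemma A.1.** *Let $(\nu^j,\mu^j)$ be pairs of nonzero compactly supported measures whose defects (8) tend to zero locally in measure on $\mathbb R^d\times(0,1)$. Suppose that $e^{-|\xi|^2/2}\nu^j$ are probability measures converging vaguely to $\eta\ne0$. Then the defects tend to zero locally uniformly, and $\eta$ is a multiple of a Gaussian. If $\lambda\ne1/B$, that Gaussian has covariance $I$.*

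*Proof.* **Step 1 (compactness).** For $v<1$, the functions $\log\nu^j_v$ converge locally smoothly to $G=\log(e^{|\xi|^2/2}\eta)_v$. Along a subsequence, for almost every $v_1<1$, the gradients of the convex functions $\log\mu^j_{v_1/\lambda}(y)+\lambda|y|^2/2v_1$ converge almost everywhere. By convexity they are locally uniformly bounded.

Up to additive constants, these functions are log-Laplace transforms of the probability measures proportional to $e^{-\lambda|\xi|^2/2v_1}\mu^j$. Those measures are therefore tight. So the defects are precompact in $C^\infty_{\rm loc}$ on $\{v<v_1\}$, which proves the first claim.

**Step 2 (two Burgers equations).** The two terms $U$ and $\tilde U$ of (8) satisfy

$$\partial_vU=\tfrac12\Delta U+\tfrac12\nabla|U|^2,\qquad \partial_v\tilde U=\tfrac1{2\lambda}\Delta\tilde U+\tfrac1{2\lambda B}\nabla|\tilde U|^2.\tag{10}$$

Their common limit $\nabla G$ solves both, so

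$$(\lambda-1)\Delta G+(\lambda-1/B)|\nabla G|^2=c(v).\tag{11}$$

If $\lambda=1/B$, then $\nabla^2G$ is harmonic. It is bounded below by $-I/v$, so Liouville's theorem makes $G$ quadratic in $y$. By uniqueness of Laplace transforms, $\eta$ is a multiple of a Gaussian.

**Step 3 ($\lambda\neq1/B$).** The operator $\partial_v-\frac12\Delta-\nabla G\cdot\nabla$ sends $\Delta G$ to $|\nabla^2G|^2$, and sends $|\nabla G|^2$ to $-|\nabla^2G|^2$. Applying it to (11) shows that $|\nabla^2G|$ is constant in $y$.

The gradient $\nabla G$ is bounded in $y$. For $\lambda=1$ this is (11). Otherwise, let $k=(\lambda-1/B)/(\lambda-1)$. Then $e^{kG}$ is a positive eigenfunction of $\Delta$, and the bound follows from Harnack's inequality and the interior gradient estimate.

Every bounded smooth function $q$ has a sequence of points along which $\nabla q\to0$ and $\limsup\Delta q\le0$. Apply this to $q=|\nabla G|^2$ if $\lambda\ne1$, and to $q=\Delta G$ if $\lambda=1$. By (11), in both cases $\nabla\Delta G\to0$ and $\limsup\Delta|\nabla G|^2\le0$ along the sequence. Bochner's identity

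$$\tfrac12\Delta|\nabla G|^2=|\nabla^2G|^2+\nabla G\cdot\nabla\Delta G$$

now gives $\nabla^2G=0$. Hence $\eta$ is a multiple of some $\mathcal N(b,I)$. ∎

*Proof of Proposition 4.1(1).* At $x\in E$, every limit of $\eta^{x,r}$ along which $N$ stays bounded has covariance $I$. So $\liminf_{r\to0}N(x,r)\ge d$. Now integrate (9). ∎

### A.2 No escape of mass

From here through Appendix C, $\lambda=1/B$. Put $L_\xi(t)=\exp(W_t\cdot\xi-t|\xi|^2/2)$. For a pair of compactly supported measures, let $\eta[t]\propto L_\xi(t)\eta$ and $\tilde\eta[t]\propto L_\xi(t)^{1/B}\tilde\eta$ be the tilted probability measures. Set

$$\mathcal E(\eta,\tilde\eta)=\int_0^\infty\big|\operatorname{mean}\eta[t]-\operatorname{mean}\tilde\eta[t]\big|^2dt.$$

By Tweedie's identity and the time inversion $t=1/v$, this is the integral of $|D|^2dv$ for that pair along a Brownian motion from the origin. We use three properties.

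- The law of $\mathcal E$ is invariant under a common dilation of the two measures.
- Given the past at a bounded stopping time $S$, the remaining integral has the law of $\mathcal E(\eta[S],\tilde\eta[S])$.
- If $\mathcal E(\eta^j,\tilde\eta^j)\to0$ in probability, every nonzero vague limit of the probability measures $\eta^j$ is a multiple of a Gaussian. This is Lemma A.1 for $e^{|\xi|^2/2}\eta^j$ and $e^{|\xi|^2/2B}\tilde\eta^j$.

**Lemma A.2.** *In the third property, every nonzero vague limit has mass one.*

*Proof.* Suppose the limit has mass $1-a$, with $0<a<1$. The martingale $J_t=\int L_\xi(t)\,d\eta^j$ starts at $1$. Choose $t_j\to0$ so slowly that $J_{t_j}\to1-a$ in probability. Let $S$ be the first time that $J=8$. Optional stopping gives $\Pr(S\le t_j)\ge a/9$ for large $j$.

On this event put $\varrho=|W_S|/S$. Points with $L_\xi(S)\le2$ contribute at most $2$ to $J_S$. Every other point satisfies $|\xi|<2\varrho$, and its existence forces $2\varrho|W_S|>\log2$.

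For fixed $\xi\ne0$, Girsanov's theorem gives

$$\mathbb E\big[L_\xi(S);\ S\le t_j,\ L_\xi(S)>2,\ \varrho>C|\xi|\big]\le p(C).$$

Here $p(C)$ is the probability, when $W$ has drift $\xi$, that some $t$ satisfies both $L_\xi(t)>2$ and $|W_t|>Ct|\xi|$. By scaling, $p(C)$ does not depend on $\xi$. It tends to zero as $C\to\infty$, since $L_\xi$ needs a positive time to reach $2$.

Fix $C$ with $p(C)<a/18$. By Markov's inequality, with probability at least $a/18$ we have $S\le t_j$ and

$$\eta^j[S]\{\varrho/C\le|\xi|\le2\varrho\}\ge5/8.$$

With probability tending to one, $\sup_{t\le t_j}|W_t|\le t_j^{1/3}$. Then $\varrho\to\infty$, and $\eta^j[S]$ keeps a fixed positive mass in a fixed ball. Also, the conditional expectation of $1\wedge(\text{remaining integral})$ at time $S\wedge t_j$ tends to zero in probability.

Choose outcomes with all these properties and dilate by $1/\varrho$. The resulting pairs have $\mathcal E\to0$. Their first components have a vague limit with an atom at zero and mass away from zero. It is not a multiple of a Gaussian, a contradiction. ∎

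**Lemma A.3.** *Let $x_j$ lie in a uniform set, let $r_j\to0$, and suppose that $N(x_j,r_j)$ is bounded. Along a subsequence, $\eta^j=\eta^{x_j,r_j}$ converges to a Gaussian $\eta$, and $\sup_j\int e^{\delta|\xi|^2/2}d\eta^j<\infty$ for some $\delta>0$.*

*Proof.* Tightness and Lemma A.1 give the Gaussian limit. Choose $\delta<1/4$ with $\int e^{2\delta|\xi|^2}d\eta<\infty$. Choose $R_j\to\infty$ so slowly that $\int_{|\xi|\le R_j}e^{2\delta|\xi|^2}d\eta^j$ stays bounded.

Split $L_\xi(t)e^{|\xi|^2/2}\eta^j$ into a near part and a far part at radius $R_j$. Work on the event $\sup_{t\le2}|W_t|\le1$. For $t\in[1-2\delta,2]$, the near parts are uniformly tight, with masses bounded above and below. At $t=2$, the far mass tends to zero.

Suppose that $\int_{|\xi|>R_j}e^{\delta|\xi|^2/2}d\eta^j\ge1$ along a subsequence. At $t=1-2\delta$, the far mass is then at least $e^{\delta R_j^2/2-R_j}\to\infty$. Stop at the first later time when the two masses agree. Half of the stopped posterior is tight, and half escapes to infinity. By uniformity, the energy after time $1/2$ tends to zero in probability. Choosing outcomes as before contradicts Lemma A.2. ∎

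Write the limit as $\mathcal N(b,\operatorname{diag}(\tau_i))$ in an eigenbasis. The moment bound lets us tilt before passing to the limit. Thus $\eta^{x_j+r_jy,\,cr_j}$ converges in the Wasserstein metric $W_2$ to the Gaussian with

$$\text{means }\ \frac{c\,(b_i-y_i+\tau_iy_i)}{c^2+(1-c^2)\tau_i},\qquad\text{variances }\ \frac{\tau_i}{c^2+(1-c^2)\tau_i}.\tag{12}$$

The convergence is locally uniform in $y\in\mathbb R^d$ and $c\in(0,1+\delta']$, for some $\delta'>0$.

## Appendix B. Flatness and doubling

Let $\mathcal G_m^+$ consist of the Gaussians $\mathcal N(b,\Pi)$ in which $\Pi$ is an orthogonal projection of rank $m$ and $\Pi b=0$. These are the posteriors of flat measures. Let $\mathcal G_m$ be the subset with $b=0$. Distances are measured in $W_2$.

**Proposition B.1.** *For $\nu$-a.e. $x\in E$, there is an integer $m$ with $\operatorname{dist}(\eta^{x,r},\mathcal G_m)\to0$ as $r\to0$.*

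*Proof.* **Overview.** We start at a flat scale of the largest available dimension. Flatness persists while $N$ stays bounded. A covering argument then shows that $N$ stays bounded at a positive proportion of points.

By exhaustion, it suffices to prove the conclusion on a positive-measure subset of any uniform set $E'$ of positive measure. Almost everywhere $\nu(\mathbb B(x,r))\ge c(x)r^d$ for small $r$, so (9) gives $\liminf N(x,r)\le d$. We assume this on $E'$.

Let $m(x)$ be the largest covariance rank among the limits of $\eta^{x,r}$ along which $N$ is bounded. Shrink $E'$ so that $m(x)=m$ is constant. For each integer $A$, the $(m+1)$-th largest covariance eigenvalue, multiplied by $\mathbf 1_{\{N<A\}}$, tends to zero at every point. By Egorov's theorem we may take this convergence to be uniform. Then all limits in Lemma A.3 have rank at most $m$.

**Step 1 (a flat starting scale).** Take a $\nu$-density point $x_0$ of $E'$, and radii $r_j$ giving a limit of rank $m$. Let $V$ be its supporting plane and fix $p\in V$. Let $c_j\to0$ slowly and put $R_j=c_jr_j$. Let $E_j$ consist of the $x\in E'$ for which $(x-x_0)/r_j$ lies in $\mathbb B(p,1)$ and within $c_j^2$ of $V$.

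By (12), $\eta^{x,R_j}$ approaches $\mathcal G_m$ uniformly on $E_j$. By the density property, for fixed $A$ and large $j$,

$$0<\nu\{\operatorname{dist}(\cdot,E_j)\le AR_j\}\le2\nu(E_j).\tag{13}$$

Fix a large constant $A$, depending only on $d$.

**Step 2 (persistence).** We claim that

$$x_j\in E_j,\quad N(x_j,\cdot)\le A\text{ on }[s_j,R_j]\quad\implies\quad\operatorname{dist}(\eta^{x_j,s_j},\mathcal G_m^+)\to0.\tag{14}$$

Otherwise, for some $\epsilon\le1/4$ and along a subsequence, there is a largest $s_j'\in[s_j,R_j]$ at which the distance equals $\epsilon$. Formula (12) with $y=0$ preserves $\mathcal G_m$, so $s'_j/R_j\to0$.

Extract limits at all the radii $2^ks_j'$. Each has rank at most $m$, has second moment at most $A$, and lies within $1/4$ of $\mathcal G_m^+$. So it has $m$ eigenvalues in $[1/2,2]$, and the others vanish. Apply (12) with $y=0$ and $c=2^{-k}$, and let $k\to\infty$. The limit at $s_j'$ must lie in $\mathcal G_m^+$, a contradiction.

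**Step 3 (an excursion ends next to much greater mass).** Let $T_j$ be the set of $x\in E_j$ at which $N$ reaches $A$ at some radius below $R_j$. As the radius decreases, let $s(x)$ be the first radius at which $N$ returns to $A/2$ after first reaching $A$.

Let $b$ and $\tau_i$ be the mean and covariance eigenvalues of $\eta^{x,s(x)}$. In an eigenbasis, define

$$\Omega_x=x+s(x)\{y:|y_i-b_i|<\sqrt{\tau_i}+1/A\text{ for all }i\}\subset\mathbb B(x,As(x)).$$

For large $j$ and all $x\in T_j$, we claim that

$$\nu(\Omega_x)\ge c_de^{A/16}\,\nu(\mathbb B(x,5s(x))),\tag{15}$$

$$N(z,s(x)/A)<A/2\quad\text{whenever }\operatorname{dist}(z,\Omega_x)\le s(x)/A.\tag{16}$$

By Lemma A.3, it suffices to check these with room to spare for a Gaussian $\eta$ with $|b|^2+\sum\tau_i=A/2$. With probability bounded below in terms of $d$, a sample lies in the box and has $|\xi_i|\ge|b_i|+\sqrt{\tau_i}/2$ for all $i$. Then $|\xi|^2\ge A/8$. The rescaled measure is $e^{|\xi|^2/2}\eta$, which gives $\mathbb B(0,5)$ mass at most $e^{13}$. This proves (15).

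For (16), use (12) with $c=1/A$ and $|y_i-b_i|\le\sqrt{\tau_i}+2c$. Each mean has absolute value at most $4$, and each variance is at most $2$. So the second moment is at most $18d$.

**Step 4 (excursions are rare).** For large $j$, if $x,z\in T_j$ and $\Omega_x$ meets $\Omega_z$, then $s(z)>A^{-2}s(x)$.

Suppose this fails for infinitely many $j$. Then (16) applies to $z$. Since $s(z)<s(x)/A$, the definition of $s(z)$ forces $N(z,\cdot)<A$ on $[s(x)/A,R_j]$. By (14), the limit at $(z,s(x)/A)$ lies in $\mathcal G_m^+$. By (12), so does the limit at $(x,s(x))$. Therefore

$$N(x,cs(x))\to m+|b|^2/c^2\quad\text{uniformly on }[1,1+\delta'],\qquad m+|b|^2=A/2.$$

As the radius increases from $s(x)$, $N$ thus falls below $A/2$ before reaching $A$. This contradicts the definition of $s(x)$.

By Vitali's lemma, choose disjoint balls $\mathbb B(x,s(x))$ whose fivefold enlargements cover $T_j$. The comparison of radii shows that their boxes overlap at most $(2A^3)^d$ times. By (13) and (15),

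$$\nu(T_j)\le C_dA^{3d}e^{-A/16}\nu(E_j)\le\tfrac12\nu(E_j).$$

**Step 5 (conclusion).** Fix a large $j$ and take $x\in E_j\setminus T_j$. At every radius below $R_j$ we have $N<A$, and (14) puts $\eta^{x,r}$ within $1/4$ of $\mathcal G_m^+$. The argument of Step 2 puts every limit in $\mathcal G_m^+$. Its mean must vanish, since otherwise (12) would make $N$ exceed $A$ at smaller radii. ∎

## Appendix C. Proof of Proposition 4.1(2)

### C.1 Setting

Put $r_n=2^{-n}$, $\mathbb B_n(x)=\mathbb B(x,r_n)$, and

$$e_{n,R}(x)^2=\int_{1/R}^R\int_{|y|<R}1\wedge|D^{x,r_n}(y,v)|^2\,dy\,dv .$$

**Lemma C.1.** *For every $x\in E$ and $R>1$, $\sum_ne_{n,R}(x)^2<\infty$.*

*Proof.* With $v=e^{-t}$, let $X_t=1\wedge v|D(x+W_v,v)|^2$. This is a function of a stationary Ornstein–Uhlenbeck process at time $t$. Its spectral gap gives

$$\operatorname{Cov}(X_t,X_{t'})\le e^{-|t-t'|/2}\sqrt{\mathbb EX_t\,\mathbb EX_{t'}}.$$

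So the variance of $\int_0^TX_t\,dt$ is at most four times its mean. If the mean diverged, Chebyshev's inequality would give $\int_0^\infty X_t\,dt=\infty$ almost surely, contradicting $x\in E$. Thus $\int_0^\infty\mathbb EX_t\,dt<\infty$. The claim follows because Gaussian densities are bounded below on compact sets. ∎

By exhaustion and Egorov's theorem, we may work on a uniform set $E'$ where Proposition B.1 holds uniformly with a fixed $m$. We may also assume that $\sum_ne_{n,R}^2$ is bounded on $E'$ for each $R$.

Let $\hat\nu^{x,n}$ be $\nu^{x,r_n}$ normalized to give the unit ball mass one. Uniformly on $E'$, these measures approach the compact set $\mathcal M$ of normalized flat measures through the origin. In particular, the doubling ratio tends uniformly to $2^m$, and

$$\hat\nu^{x,n}(\mathbb B(0,R))\le CR^{m+1/4}\qquad(R\ge1).\tag{17}$$

Suppose $m=0$. Of two points of $E'$ at distance $r$, one has $\nu(\mathbb B(x,2r))\ge2\nu(\mathbb B(x,r/2))$. This is impossible for small $r$, so $E'$ is finite and we are done.

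Now let $m\ge1$. For a signed measure $\omega$, let $F_R(\omega)$ be its supremum over $1$-Lipschitz test functions supported in $\mathbb B(0,R)$. Define $G_R\le F_R$ by also requiring $C^2$ norm at most one. Flat measures near $\mathcal M$ satisfy

$$F_R(\sigma-\sigma')\le C_dR^{m+1}G_1(\sigma-\sigma')\qquad(R\ge1).\tag{18}$$

Indeed, parametrize them by density, direction and offset. The left side is at most $CR^{m+1}$ times the parameter distance. Testing against smooth functions in the unit ball is an injective immersion, so by compactness $G_1$ controls that distance.

Write $\alpha_n(x)=\alpha(x,r_n)$ and

$$\delta_n(x)=\inf_{\sigma\text{ flat}}G_2(\hat\nu^{x,n}-\sigma),\qquad \alpha_n^*(x)=2^{-n/2}+\max_{0\le k\le n}2^{-k/2}\alpha_{n-k}(x).$$

All three tend to zero uniformly on $E'$. For large $n$, a minimizer $\sigma$ for $\alpha_n(x)$ satisfies

$$F_R(\hat\nu^{x,n}-\sigma)\le CR^{m+7/4}\alpha_n^*(x)\qquad(R\ge1).\tag{19}$$

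To see this, let $\sigma^k$ be a minimizer on $\mathbb B(0,2^k)$. By (17), its error is at most $C2^{k(m+7/4)}\alpha_n^*$. By (18), $F_R(\sigma^{k+1}-\sigma^k)\le CR^{m+1}2^{3k/4}\alpha_n^*$ for $2^k\le R$. Summing proves (19) for $R\le2^{n-n_0}$, with $n_0$ fixed. For larger $R$, use (17) and $\alpha_n^*\ge2^{-n/2}$.

### C.2 The defect controls smooth test functions

**Lemma C.2.** *For every $\epsilon>0$ there is $R$ such that, for $n\ge R$ and $x\in E'$,*

$$\delta_n(x)\le\epsilon\alpha_n^*(x)+R\,e_{n,R}(x).$$

*Proof.* Suppose this fails with $R=j$ at $(x_j,n_j)$, for every $j$. Put $a_j=\alpha^*_{n_j}(x_j)\to0$. By (19), $\delta_{n_j}(x_j)\le Ca_j$, so $e_{n_j,j}(x_j)=o(a_j)$.

Let $\sigma^j$ be the minimizers in (19). Along a subsequence, $\sigma^j\to\sigma\in\mathcal M$ and

$$(\hat\nu^{x_j,n_j}-\sigma^j)/a_j\to\omega$$

as distributions. The limit obeys the growth bound $CR^{m+7/4}$ on smooth $1$-Lipschitz tests supported in $\mathbb B(0,R)$. Write $y=(y',y'')$ for coordinates tangent and normal to the plane of $\sigma$.

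**Step 1 (linearization).** By Lemma A.1 at each fixed multiple of the scale, the rescaled defects tend to zero locally uniformly for $v>0$. The truncation in $e$ is therefore eventually inactive on compact sets, and the defects are $o(a_j)$ in $L^2_{\rm loc}$.

The field $\nabla\log\sigma^j_v$ solves both equations (10). Subtract it from $U$ and from $\tilde U$, and divide by $a_j$. Both quotients converge in $L^2_{\rm loc}$ to $\nabla\psi$, where $\psi=\omega_v/\sigma_v$. Hence

$$\partial_v\nabla\psi=\tfrac\kappa2\Delta\nabla\psi-\nabla\big(v^{-1}y''\cdot\nabla_{y''}\psi\big)$$

for both $\kappa=1$ and $\kappa=B$. Since $B\ne1$, the equation also holds for $\kappa=0$. Consequently, all derivatives of positive order in $(y',\theta)$ of

$$\Psi(y',\theta,v):=\psi(y',v\theta,v)=c\,\big\langle\omega,\ \gamma_v(y'-\xi')\,e^{\theta\cdot\xi''-|\xi''|^2/2v}\big\rangle$$

are independent of $v$. Here $\gamma_v$ is the $m$-dimensional kernel.

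**Step 2 (small $v$).** Let $|q|\ge2$. Integrating $\partial_\theta^q\Psi(y',0,v)$ against a smooth bump $\chi(y')$ tests $\omega$ against

$$(\chi*\gamma_v)(\xi')\,(\xi'')^qe^{-|\xi''|^2/2v}.$$

This function and its gradient are $O(\sqrt v)$, with uniform rapid decay. Letting $v\to0$ gives $\partial_\theta^q\Psi(y',0,v)=0$. Since $\Psi$ is entire in $\theta$, it is affine in $\theta$.

**Step 3 (large $v$).** For $v=R^2$, the growth bound gives

$$\partial_{y'}^p\partial_\theta^q\Psi(y',0,v)=O(R^{3/4-|p|+|q|}).$$

So these derivatives vanish when $|p|>|q|$. It follows that $\psi=c(v)+y''\cdot(b+Ty')/v$ for some vector $b$ and matrix $T$.

The second term is the infinitesimal translation and rotation of $\sigma$. After subtracting it, $c(v)\sigma_v$ solves the heat equation, so $c(v)$ is constant. Thus $\omega$ is tangent to the family of flat measures.

Move the parameters of $\sigma^j$ by $a_j$ times this tangent vector, obtaining $\tilde\sigma^j$. Then $(\hat\nu^{x_j,n_j}-\tilde\sigma^j)/a_j$ tends to zero as a distribution and is bounded in $F_3$. By Arzelà–Ascoli it tends to zero in $G_2$. This contradicts $\delta_{n_j}(x_j)>\epsilon a_j$. ∎

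### C.3 From smooth to Lipschitz test functions

Let $\mathcal X_n$ be a maximal $r_n/4$-separated subset of $E'$, and let $O_n$ be the $r_n/4$-neighborhood of $E'$.

**Lemma C.3.** *Fix $\ell\ge2$. For large $n$ and all $x\in E'$,*

$$\alpha_n(x)\le C_\ell\delta_n(x)+\frac{C_d}{\nu(\mathbb B_n(x))}\Big[2^{-\ell}\!\!\sum_{y\in\mathcal X_{n+\ell}\cap\mathbb B_{n-1}(x)}\!\!\alpha_{n+\ell}(y)\,\nu(\mathbb B_{n+\ell}(y))+\nu\big(\mathbb B_{n-1}(x)\setminus O_{n+\ell}\big)\Big].$$

*Proof.* Rescale so that $\nu=\hat\nu^{x,n}$. Let $\sigma$ attain $\delta_n(x)$ and put $s=2^{-\ell}$. Split a test function for $F_1$ into its mollification at scale $s$ and a remainder $f$. The mollification contributes at most $C_\ell\delta_n$. The remainder has $|f|\le s$ and $\operatorname{Lip}f\le2$.

Choose smooth $\chi_y\ge0$ supported in $\mathbb B(y,s)$, for $y\in\mathcal X_{n+\ell}$, with $|\nabla^k\chi_y|\le Cs^{-k}$ for $k\le2$. Arrange that $\chi_*=1-\sum\chi_y$ is nonnegative and vanishes on $O_{n+\ell}$.

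In $\mathbb B(y,s)$, apply (18) to $\sigma$ and the minimizer for $\alpha_{n+\ell}(y)$. After rescaling, both are near $\mathcal M$ when $n$ is large. This gives

$$\Big|\int f\chi_y\,d(\nu-\sigma)\Big|\le C_d\,s\,\alpha_{n+\ell}(y)\,\nu(\mathbb B(y,s))+C_\ell\delta_n .$$

Finally, let $\chi$ be a smooth cutoff to $\mathbb B(0,2)$ that equals one on $\operatorname{supp}f$. Then

$$\Big|\int f\chi_*\,d(\nu-\sigma)\Big|\le s\int\chi\chi_*\,d(\nu+\sigma)\le2s\int\chi\chi_*\,d\nu+C_\ell\delta_n.$$

Adding these estimates proves the lemma. ∎

### C.4 Summation

The sequence $S_n=\sum_{x\in\mathcal X_n}\alpha_n(x)^2\nu(\mathbb B_n(x))$ is bounded. By doubling and inclusion of balls, $\alpha_k(x)\le C\alpha_{k-1}(y)$ whenever $x\in E'$ and $y\in\mathcal X_{k-1}$ is nearest to $x$. Hence, for $0\le k\le n$,

$$\sum_{x\in\mathcal X_n}\alpha_{k}(x)^2\nu(\mathbb B_n(x))\le CS_{k-1},\qquad\int_{E'}\alpha_k^2\,d\nu\le CS_{k-1}.\tag{20}$$

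Insert Lemma C.2 into Lemma C.3, square, multiply by $\nu(\mathbb B_n(x))$, and sum over $\mathcal X_n$. Cauchy–Schwarz, bounded overlap and (20) give, for large $n$,

$$S_n\le C4^{-\ell}S_{n+\ell}+C_\ell\epsilon^2\sum_{k=0}^n2^{-k}S_{n-k-1}+C_{\ell,\epsilon}\,b_n,\tag{21}$$

where

$$b_n=2^{-n}+\nu\{r_{n+\ell}/4\le\operatorname{dist}(\cdot,E')\le2r_n\}+\sum_{x\in\mathcal X_n}e_{n,R}(x)^2\nu(\mathbb B_n(x)).$$

The first two terms are summable in $n$. For the third, let $z^*$ be a point of $E'$ nearest to $z$. If $z\in\mathbb B_n(x)$, then $e_{n,R}(x)\le e_{n,R+2}(z^*)$. So the sum over $n$ is at most $C\sup_{E'}\sum_ne_{n,R+2}^2<\infty$.

Choose $\ell$ large and then $\epsilon$ small, so that the coefficients of the $S$ terms on the right of (21) total at most $1/2$. Sum (21) over a finite range and absorb those terms. The boundary terms are bounded, so $\sum_nS_n<\infty$.

By (20), $\sum_n\alpha_n(x)^2<\infty$ for $\nu$-a.e. $x\in E'$. Doubling turns this into the integral condition of Theorem 2.1. Hence $\nu|_{E'}$ is $m$-rectifiable. ∎

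## Appendix D. Proof of Theorem 5.3

By Corollary 3.2, we may take $\zeta^2=1/B$. Under Condition 4.2, any nonzero rectifiable part of $\mu$ has dimension $m$.

**Step 1 (targets).** Put

$$k_v(x,z)=v^{(B-1)(d-m)/2}\,\frac{\rho_v}{\mu_v}(x+\sqrt v\,z).$$

This is comparable to $\big(v^{(d-m)/2}\mu_v(x+\sqrt vz)\big)^{B-1}$. So $k_v\le C$, and $\liminf_{v\to0}k_v>0$ for $\mu$-a.e. $x$ and every $z$.

The measure $\pi_v$ is the law of $x+\sqrt vz$ under the normalization of $k_v\,\mu(dx)\gamma_1(z)dz$. Fatou's lemma gives $Z_v\asymp v^{-(B-1)(d-m)/2}$. It also shows that every target satisfies $\mu\ll\nu\le C\mu$. The family $(\pi_v)$ is tight, so (S1) and (S2) hold here too.

**Step 2 (necessity).** Fix a probability measure $\nu\le C\mu$. Write $V\simeq V'$ when $\int_0^1\int\nu_v|V-V'|^2<\infty$.

Suppose $\nu\le C\sigma$, where $\sigma$ is compactly supported or is one of the graph measures of Step 3. The scores grow at most linearly, so integration by parts gives de Bruijn's identity

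$$\frac d{dv}\int\nu_v\log\frac{\nu_v}{\sigma_v}=-\frac12\int\nu_v\Big|\nabla\log\frac{\nu_v}{\sigma_v}\Big|^2.$$

The relative entropy on the left is finite and at most $\log C$. Since $B>1$, we also have $\nu_v\le B^{d/2}\nu_{Bv}$. Therefore

$$\nabla\log\nu_v\simeq\nabla\log\sigma_v,\qquad\nabla\log\nu_{Bv}\simeq\nabla\log\sigma_{Bv}.\tag{22}$$

Taking $\sigma=\mu^{(k)}$ for each $k$ gives

$$D\simeq\nabla\log\nu_v-B\nabla\log\nu_{Bv}.\tag{23}$$

So $E$ agrees $\nu$-a.e. with the finite-energy set of the pair $(\nu,\nu)$. By Proposition 4.1(2), $\nu|_E$ is rectifiable. With Step 1, (S2) shows that convergence forces $\mu$ to be rectifiable. Likewise, (S1) gives collapse when $\mu$ has no rectifiable part.

**Step 3 (a rectifiable $\nu\le C\mu$ has $Q_\nu\ll P$).** The map $\nu\mapsto Q_\nu$ is linear, so we may split $\nu$ into countably many pieces. After a rigid motion, each piece satisfies $\nu\le C\sigma$. Here $\sigma$ is the image of Lebesgue measure on $\mathbb R^m$ under $a\mapsto(a,g(a))$, and $g$ is compactly supported and $\epsilon$-Lipschitz, with $\epsilon=1/40$.

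By (22), (23) and Lemma 3.3, it suffices to show that

$$D^\sigma:=\nabla\log\sigma_v-B\nabla\log\sigma_{Bv}\simeq0.$$

This is immediate for $m\in\{0,d\}$. In general, $vD^\sigma$ is the difference of the posterior means at variances $v$ and $Bv$.

First take $v=1$ and translate so that $g(0)=0$. For a linear map $T$ of norm at most $\epsilon$, interpolate $g_t=T+t(g-T)$. Then

$$\big||g_t(a)-y''|^2-|g_t(y')-y''|^2\big|\le2\epsilon|y|^2+3\epsilon|a-y'|^2.$$

At either variance $\kappa\in\{1,B\}$, the posterior density of $a$ given $y$ is therefore at most $Ce^{2\epsilon|y|^2-|a-y'|^2/4B}$. The $t$-derivative of the posterior mean is

$$\mathbb E[(0,g-T)]-\kappa^{-1}\operatorname{Cov}\big((a,g_t),\,(g_t-y'')\cdot(g-T)\big).$$

Its norm is at most $Ce^{5\epsilon|y|^2}\int|g-T|(a)\,e^{-|a-y'|^2/5B}da$. At $t=0$, both posterior means are the orthogonal projection onto the graph of $T$. Integrating in $t$, squaring, and integrating against $\gamma_1(y)$ gives

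$$\int\gamma_1(y)|D^\sigma(y,1)|^2dy\le C\int|g-T|^2(a)\,e^{-c|a|^2}da.$$

Apply this around each point $(a,g(a))$ at scale $s=\sqrt v$, with $T=\nabla(g*\gamma_{s^2})(a)$. We obtain

$$\int_0^1\!\!\int\sigma_v|D^\sigma|^2\le C\int_0^\infty\!\frac{ds}{s^3}\iint\big|g(a+sb)-g(a)-s\nabla(g*\gamma_{s^2})(a)\,b\big|^2e^{-c|b|^2}da\,db .$$

The expression inside the square has a Fourier multiplier bounded by $C(1+|b|^2)\min(s^2|\xi|^2,1)$. By Plancherel's theorem, the right side is at most $C\|\nabla g\|_2^2<\infty$.

**Step 4 (a rectifiable part prevents collapse).** Let $\nu$ be the normalized rectifiable part of $\mu$. By Step 3, $M_v$ has a positive limit $Q_\nu$-almost surely. Since $\nu_{v/B}\le C\mu_v$, (6) and Step 1 give

$$w_v\ge c\,M_v\,k_v\big(X,(Y_v-X)/\sqrt v\big).$$

Under $Q_\nu$, the arguments of $k_v$ have a law independent of $v$, and $\liminf k_v>0$ almost everywhere. So $w_v$ does not tend to zero in $Q_\nu$-probability. Because $Q_\nu\ll P$, the weights do not collapse.

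**Step 5 (rectifiable data give convergence).** Let $\mu=\vartheta\mathcal H^m$ be rectifiable. Put $\Theta=\vartheta^{B-1}\prod_kf_k^{\beta_k}$, which is bounded, and let $\nu\propto\Theta\mu$. Almost every $x$ has a tangent plane and is a Lebesgue point of $\Theta$ and of each $f_k$. At such a point, the upper growth bound controls the Gaussian tails, and

$$k_v(x,z)\to c\,\Theta(x)e^{-(B-1)|z^\perp|^2/2},$$

where $z^\perp$ is the component of $z$ normal to the tangent plane. The bounded ratio $(\nu_{v/B}/\mu_v)(x+\sqrt vz)$ converges to a constant multiple of the same function. Bounded convergence and normalization give $\|\pi_v-\nu_{v/B}\|_1\to0$.

By (6), $\mathbb E|w_v-M_v|=\|\pi_v-\nu_{v/B}\|_1$. By Step 3, $M_v$ converges in $L^1(P)$. Hence the weights converge, with target $\nu$. ∎
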